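\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[end]{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Optimal Regret for the Combinatorial Multi-Armed Bandit Problem
with Markovian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to learn the best matching of $M$ users to $N\ge M$ resources when
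each user-resource pair draws its rewards from an unknown rested Markov chain
whose states are not observed. For reversible chains with at most $s$ states,
rewards in $[0,\theta]$ and eigenvalue gap at least $\epsilon$, Gai,
Krishnamachari and Liu proved a regret bound of order
$M^4Ns^2\theta^2\Delta_{\max}\ln n/(\epsilon\Delta_{\min}^2)$. We give a policy
whose regret at every time $n$ is at most
$5MN\theta^2\ln n/(\epsilon\Delta_{\min})$ plus a polynomial that does not depend
on $n$. This coefficient is optimal up to an absolute constant. The same policy
attains the exact optimal coefficient of $\ln n$ on every instance, with ties
allowed, for any prior knowledge about the individual pairs that bounds their
numbers of states. For fixed $s$, its storage and computation per step are
polynomial in $N$ and $\ln n$, given an optimization routine for a single chain.
We also determine when the numbers of states alone suffice for logarithmic
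regret.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many scheduling problems in networks ask for a matching of users to resources
whose quality can be learned only by using them. They are naturally modeled as
multi-armed bandits in which each matching is an arm. A policy is judged by its
regret, the reward that it loses against the best fixed matching. There are
exponentially many arms, so a good policy must share observations among the
matchings that have a pair in common.

Gai, Krishnamachari and Liu~\cite{GKL} formulated this problem with Markovian
rewards and proposed the MLMR policy. Suppose that it is known that the chains
have at most $s$ states, rewards in $[0,\theta]$ and eigenvalue gap at least
$\epsilon$. Their main theorem bounds the regret of MLMR by a constant plus
\begin{equation}\label{eq:old}
\frac{4M^3N(50+40M)\,s^2\theta^2\Delta_{\max}}{\epsilon\,\Delta_{\min}^2}\,\ln n ,
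\end{equation}
where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest losses of a
suboptimal matching. The proof uses a Chernoff bound for reversible chains.
Without this knowledge they obtain regret $O(L(n)\ln n)$ for an arbitrarily
slowly diverging $L(n)$.

We keep their model, including the feature that only rewards are observed, and
design a policy called Certified Matching for Markovian Rewards (CMMR). It has
three guarantees.

\begin{itemize}
\item \emph{Optimal order, uniformly over time} (Theorem~\ref{th:finite}). For
reversible chains and $\epsilon\le1$, the term \eqref{eq:old} is replaced by
$5MN\theta^2\ln n/(\epsilon\Delta_{\min})$. This is smaller by a factor of at
least $32M^3s^2\Delta_{\max}/\Delta_{\min}$, and no policy can improve it by more
than an absolute constant. Non-reversible chains cost a further factor $4s$.
\item \emph{Optimal constant} (Theorem~\ref{th:exact}). On every instance, the
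regret divided by $\ln n$ converges to the value of an explicit linear program,
and no uniformly good policy does better. No continuity, identifiability or
uniqueness assumption is made.
\item \emph{Less prior knowledge} (Theorem~\ref{th:states}). If only the numbers
of states are known, logarithmic regret is possible exactly when no pair outside
the optimal matchings can be modeled with fewer states. This covers almost every
transition matrix when the rewards are not constant.
\end{itemize}

Section~\ref{sec:prior} reviews earlier work, and Section~\ref{sec:form} sets up
the problem. Section~\ref{sec:policy} describes CMMR and its complexity.
Section~\ref{sec:regret} analyzes its regret. Section~\ref{sec:ex} gives examples,
including the one that shows the tightness of Theorem~\ref{th:finite}, and
Section~\ref{sec:concl} concludes.

\section{Prior Work}\label{sec:prior}

\subsection{Independent arms with Markovian rewards}
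Anantharam \emph{et al.}~\cite{AVW} extended the lower bound and the efficient
policies of Lai and Robbins~\cite{LR} to one-parameter families of rested chains.
Moulos~\cite{Moulos} gave an asymptotically optimal policy with a finite-time
analysis for one-parameter exponential families. Tekin and Liu~\cite{TL} removed
the parametric assumption, without obtaining the optimal constant. Hira
\emph{et al.}~\cite{Hira} treat unobserved states with one play per slot. They
obtain logarithmic regret when a bound on the bias functions is known, and show
that rarely switching policies have superlogarithmic regret when nothing is
known. Theorem~\ref{th:states} locates the boundary between these two behaviors
in terms of the number of states.

\subsection{Dependent arms with temporally i.i.d.\ rewards}
For matchings, the analysis of Kveton \emph{et al.}~\cite{Kveton} gives regret
$O(M^2N\ln n/\Delta_{\min})$. When the pairs are independent, the ESCB policy of
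Combes \emph{et al.}~\cite{Combes15} achieves $O(MN\ln^2M\ln n/\Delta_{\min})$, as
shown by Degenne and Perchet~\cite{DP}, and this rate is attainable in polynomial
time~\cite{CCG1}. The optimal constant is the value of a program of Graves and
Lai~\cite{GL,Combes15}. For Gaussian rewards, Cuvelier \emph{et al.}~\cite{CCG2}
solve this program in polynomial time for several structures, but for matchings
their guarantee loses a constant factor. For matroids with Bernoulli rewards, the
optimal constant is attained efficiently even with ties~\cite{ND}. Finitely
supported i.i.d.\ rewards are a special case of our model, and there our results
have neither the factor $\ln^2M$ nor the constant-factor loss.

\subsection{Dependent arms with Markovian rewards}
The closest work is \cite{GKL}. Its restless counterpart~\cite{GKL2} requires
observed states, and its bound also scales as $\Delta_{\max}/\Delta_{\min}^2$. The
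general theory of \cite{GL} concerns controlled chains with observed states and a
compact parameter set, and does not address computation with exponentially many
arms. We know of no earlier policy for the problem of \cite{GKL} with the optimal
order or the optimal constant.

We use several known ideas. Alternating a likelihood test with an estimated
Graves--Lai allocation goes back to \cite{GL} and OSSB~\cite{OSSB}. The penalty in
our test comes from Shtarkov's bound~\cite{Shtarkov}. Subadditivity and
compactness were applied to hidden Markov likelihoods by Leroux~\cite{Leroux}.
Log-barrier designs are familiar from contextual bandits~\cite{Agarwal}; see
\cite{QZ} for combinatorial actions. Our search over cycles uses the standard
rounding method for constrained shortest paths~\cite{Hassin}.

\section{Problem Formulation}\label{sec:form}

Let $\cE$ be the set of the $d=MN$ user-resource pairs. An \emph{arm} $k$ assigns
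distinct resources to all users, and we identify it with its set of $M$ pairs.

A \emph{chain} $\lambda=(P,f)$ consists of a stochastic matrix $P$ and a real
reward $f(z)$ for each state $z$. Let $\cH_s$ be the set of all chains with at
most $s$ states. An irreducible chain has a stationary distribution $\pi$ and a
mean $\mu(\lambda)=\sum_z\pi_zf(z)$. Its \emph{eigenvalue gap} is the least
distance from $1$ to another eigenvalue of $P$ (and is $1$ for a single state).

The prior knowledge is a class $\cC_e\subseteq\cH_s$ of irreducible aperiodic
chains for each $e\in\cE$. An \emph{instance} $\nu$ specifies $\nu_e\in\cC_e$ and
an arbitrary initial distribution for each pair. The chains are independent. When
an arm is played, each of its pairs reveals the reward of its current state and
then makes a transition. All other chains stay where they are. We write
$Y_{e,1},Y_{e,2},\ldots$ for the successive rewards of pair $e$. Several states
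may share a reward, so this sequence need not be Markov.

Put $\mu_e=\mu(\nu_e)$, $\mu^*=\max_k\sum_{e\in k}\mu_e$ and
$\Delta_k=\mu^*-\sum_{e\in k}\mu_e$. The regret $R(n)$ is $n\mu^*$ minus the
expected total reward in the first $n$ slots. We assume that some arm is
suboptimal, since otherwise $R(n)$ is bounded. We abbreviate the least positive
$\Delta_k$ by $\Delta=\Delta_{\min}$, and let $F$ be the union of all optimal
arms. A policy is \emph{uniformly good} if $R(n)\le o(n^a)$ for every $a>0$ and
every instance.

For a word $y$ of length $m$, let $\bar p_\lambda(y)$ be the probability that the
first $m$ rewards of $\lambda$ spell $y$, maximized over the initial state. Then
$\bar p_\lambda(yy')\le\bar p_\lambda(y)\bar p_\lambda(y')$. With $Y$ the
stationary reward process of $\nu_e$, define
\begin{equation}\label{eq:D}
\phi_e(\lambda)=\sup_{b\ge1}-\frac1b\,\E\ln\bar p_\lambda(Y_1\cdots Y_b),
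\qquad D_e(\lambda)=\phi_e(\lambda)-\phi_e(\nu_e).
\end{equation}
By subadditivity the supremum is a limit. The likelihood under any initial
distribution of full support is within a constant factor of $\bar p_\lambda$.
Hence $\phi_e(\nu_e)$ is the entropy rate of $Y$, and $D_e(\lambda)\in[0,\infty]$
is the relative entropy rate.

A \emph{design} $\alpha$ gives a weight $\alpha_k\ge0$ to each arm. Its
\emph{load} is $w_e=\sum_{k\ni e}\alpha_k$. An \emph{alternative} consists of an
arm $k$ and chains $\lambda_e\in\cC_e$, $e\in k\setminus F$, such that all
$D_e(\lambda_e)$ are finite and
\[
\sum_{e\in k\setminus F}\bigl(\mu(\lambda_e)-\mu_e\bigr)>\Delta_k .
\]
Let $\cW$ be the closed convex set of $w\in[0,\infty)^{\cE\setminus F}$ with
$\sum_{e\in k\setminus F}w_eD_e(\lambda_e)\ge1$ for every alternative. The optimal
coefficient will be
\begin{equation}\label{eq:C}
C(\nu)=\inf\Bigl\{\sum_k\alpha_k\Delta_k:\ \text{the load of $\alpha$ on
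$\cE\setminus F$ lies in }\cW\Bigr\}\in[0,\infty].
\end{equation}

\section{Certified Matching for Markovian Rewards}\label{sec:policy}

CMMR keeps a leading arm and tests whether any plausible model of the system has
a better one. It prepares for this test with an estimated solution of
\eqref{eq:C}. If the test fails, it explores according to a second design, whose
cost can be bounded at every time.

The policy works in rounds $r=1,2,\ldots$ Its parameter is a nondecreasing
sequence $L_r\to\infty$ with $1\le L_r\le L_1r$. We put
\[
\ell_r=r^2+r=\sum_{t\le r}2t,\qquad \Lambda_r=L_rr^2 .
\]

\subsection{Statistics and the test}

For each pair we keep the number of plays $n_e$ and the sample mean $\hat\mu_e$,
and set
\[
\delta_e=n_e^{-1/4},\qquad u_e=\hat\mu_e+\delta_e,\qquad
U_e=\hat\mu_e+\max\bigl(\delta_e,\sqrt{\Lambda_r/n_e}\bigr).
\]
The \emph{leader} $\hat k$ is an arm maximizing $\sum_{e\in k}u_e$, and
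$B=\sum_{e\in\hat k}\delta_e$ is its total bonus.

Every play is either a \emph{leader play} or an \emph{exploration play}. Let $m_e$
count the exploration plays of $e$. A buffer $y_e$ holds the last $m_e$ rewards of
$e$. Thus an exploration play appends a reward, while a leader play appends one
and deletes the oldest. Put
\[
\hat p(y)=\sup_{\lambda\in\cH_s}\bar p_\lambda(y),\qquad
\pen(n)=\ln\bigl(2Ms^{s+1}n^{s^2+3}\bigr).
\]
The \emph{evidence} against a chain $\lambda$ at pair $e$ is the integer
\[
Z_e(\lambda)=\Bigl\lfloor\ln\frac{\hat p(y_e)}{\bar p_\lambda(y_e)}-\pen(n_e)
\Bigr\rfloor\quad\text{clipped to }[0,rm_e].
\]
A \emph{challenger} consists of an arm $k$ and chains $\lambda_e\in\cC_e$,
$e\in k\setminus\hat k$, such that
\begin{equation}\label{eq:chal}
\sum_{e\in k\setminus\hat k}\min\bigl(\mu(\lambda_e),U_e\bigr)>
\sum_{e\in\hat k\setminus k}(\hat\mu_e+5B).
\end{equation}
The \emph{test passes} if $\sum_{e\in k\setminus\hat k}Z_e(\lambda_e)\ge\ell_r$
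for every challenger. The margin $5B$ per replaced pair will absorb ties while
keeping \eqref{eq:chal} additive over alternating cycles.

\subsection{Exploration}

A \emph{sweep} plays the $N$ cyclic shifts of a fixed arm, so it covers every pair
once. To \emph{execute} a design supported on at most $d$ arms, we play each arm
$\lceil2r\alpha_k\rceil$ times and then play a sweep. These are the exploration
plays. Designs are priced by $\price(\alpha)=\sum_k\alpha_kg_k$, where
\[
g_k=\max_{k'}\sum_{e\in k'}\hat\mu_e-\sum_{e\in k}\hat\mu_e+Mr^{-1/4}\ \ge\ 1/r .
\]

Let $\OPT_r\in[0,\infty]$ be the least price of a design whose load satisfies
\begin{equation}\label{eq:plan}
\sum_{e\in k\setminus\hat k}w_e\,Z_e(\lambda_e)/m_e\ge1
\quad\text{for every challenger.}
\end{equation}
The \emph{plan} is a design of price at most $\min(L_r,\OPT_r+1/r)$. If
$\OPT_r+1/r\le L_r$, it must also satisfy \eqref{eq:plan} with right side $1-1/r$.

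A \emph{barrier design} is a design of price at most $2d$ such that
\begin{equation}\label{eq:bar}
\sum_{e\in k}1/w_e\le g_k\quad\text{for every arm }k.
\end{equation}

\begin{lemma}\label{lem:bar}
For any positive numbers $g_k$, some design of price $d$ satisfies
\eqref{eq:bar}. If $\alpha$ maximizes
$\Phi(\alpha)=\sum_e\ln w_e-\price(\alpha)$ to within $0.05$, then $\alpha/0.7$ is
a barrier design.
\end{lemma}
\begin{IEEEproof}
The concave function $\Phi$ attains its maximum at some $\alpha^*$, with load
$w^*>0$. The optimality conditions are \eqref{eq:bar}, with equality when
$\alpha_k^*>0$. Summing against $\alpha^*$ gives $\price(\alpha^*)=d$.

For another design put $x_e=w_e/w_e^*$. Summing \eqref{eq:bar} for $w^*$ against
$\alpha$ gives $\price(\alpha)\ge\sum_ex_e$. Hence
$\Phi(\alpha^*)-\Phi(\alpha)\ge\sum_e(x_e-1-\ln x_e)$. If the left side is at most
$0.05$, then all $x_e$ lie in $[0.7,1.4]$, and
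$\price(\alpha)\le d+d\ln1.4+0.05\le1.4d$.
\end{IEEEproof}

\begin{algorithm}[ht]
\caption{Certified Matching for Markovian Rewards (CMMR)}\label{alg}
\begin{algorithmic}[1]
\State \textsc{Settle} means: while $B>1/(3\sqrt{\Lambda_r})$, make a leader play
of the current $\hat k$.
\For{$r=1,2,\ldots$}
  \State Play a sweep; \textsc{Settle}; compute the plan and execute it.
  \For{$\lceil\ee^{r^2}\rceil$ repetitions}
    \State \textsc{Settle}.
    \While{the test fails}
      \State Compute a barrier design and execute it; \textsc{Settle}.
    \EndWhile
    \State Make a leader play of $\hat k$.\label{line:play}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The policy is Algorithm~\ref{alg}. A \emph{check time} is a moment at which
\textsc{Settle} returns. Each play in \textsc{Settle} contains a pair with
$n_e<(3M)^4\Lambda_r^2$, so \textsc{Settle} terminates. After the first sweep of
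round $r$ we have $n_e\ge m_e\ge r$. Slot $n$ lies in a round numbered at most
\[
\rho=\rho(n)=\lfloor1+\sqrt{\ln n}\rfloor,\qquad\text{and}\qquad
\ell_\rho\le\ln n+3\sqrt{\ln n}+2 .
\]

\subsection{Storage and computation}

We count operations on real numbers, and regard explicit convex programs of
polynomial size as solvable in polynomial time. We access the classes through the
single-chain quantities
\[
\Psi_e(c)=\sup\{\mu(\lambda):\lambda\in\cC_e,\ Z_e(\lambda)\le c\}.
\]
For semialgebraic classes, such as those defined by bounds on states, rewards and
gap, this is an optimization in $O(s^2)$ variables with constraints of degree
$O(m_e)$. For fixed $s$ it can be solved to any precision in polynomial
time~\cite{Renegar}.

\begin{proposition}\label{prop:comp}
CMMR makes at most $11dL_1^2r^8$ exploration plays in the first $r$ rounds. In
round $r$, its storage, and its number of operations and evaluations of $\Psi_e$
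per slot, are polynomial in $N$, $L_1$ and $r$.
\end{proposition}
\begin{IEEEproof}
If all $m_e\ge\Lambda_r^2$, then $U_e=u_e$ for all $e$, and there is no challenger
because $\hat k$ maximizes the sum of the $u_e$. Every execution contains a sweep,
so at most $\Lambda_r^2\le L_1^2r^6$ barrier designs are executed in $r$ rounds.
An execution has at most $2r^2\price(\alpha)+2d$ plays. Adding the barrier
designs, plans and sweeps gives the first claim, which also bounds the buffers.

\emph{The test.} The leader is a maximum weight matching. Let it give resource
$j(i)$ to user $i$. Form a directed multigraph on the resources. For each
$e=(i,j)\notin\hat k$ and each integer $0\le c\le rm_e$, add an arc $j(i)\to j$ of
\emph{weight} $c$ and \emph{gain}
$\min(\Psi_e(c),U_e)-\hat\mu_{(i,j(i))}-5B$. From each resource unused by
$\hat k$, add arcs of zero weight and zero gain to all other resources.

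Moving the users along a simple cycle produces an arm. So a simple cycle of
positive gain yields a challenger whose evidence at each pair is at most the
weight of the corresponding arc. Conversely, a challenger differs from $\hat k$ by
disjoint alternating cycles and paths, and each path is closed by a zero arc. By
\eqref{eq:chal}, one of the resulting cycles has positive gain.

A closed walk of positive gain contains a simple cycle of positive gain and no
greater weight. Therefore the test fails if and only if some closed walk with at
most $N$ arcs has positive gain and weight below $\ell_r$. Dynamic programming
over the endpoints, length and weight of walks decides this.

\emph{The designs.} By the Birkhoff--von Neumann and Carath\'eodory theorems, the
loads are the nonnegative matrices whose row sums all equal some $T$ and whose
column sums are at most $T$, and each load can be decomposed efficiently into at
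most $d$ arms. The price is linear in the load. So Lemma~\ref{lem:bar} gives a
barrier design by convex programming.

For the plan, take a load $w$, replace each arc weight $c$ by $w_ec/m_e$, and round
down to a multiple of $1/(2Nr)$. The dynamic program either certifies
\eqref{eq:plan} with right side $1-1/r$, or finds an inequality implied by
\eqref{eq:plan} that $w$ violates by at least $1/(2r)$. Its coefficient vector has
squared norm at most $Mr^2$.

Fix a budget $x\le L_r$ and start from $w=0$. Whenever a violated inequality is
found, project $w$ onto its halfspace and then onto the loads of price at most
$x$. This is the classical relaxation method. Each step lowers the squared
distance to any solution of \eqref{eq:plan} of price at most $x$ by at least
$1/(4Mr^4)$, and such a solution has norm at most $MrL_r$. So if $x\ge\OPT_r$, the
method succeeds within $4M^3r^6L_r^2$ steps. Try $x=1/r,2/r,\ldots$ up to $L_r$.
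The first success is a plan. If there is none, the zero design is a plan.
\end{IEEEproof}

\section{Analysis of Regret}\label{sec:regret}

Table~\ref{tab} collects the notation of this section. Lemmas~\ref{lem:basic}
to~\ref{lem:late} hold for all classes. Lemma~\ref{lem:tilt} then gives the
finite-time bound, and Lemma~\ref{lem:ulln} gives the exact constant.

\begin{table}[ht]
\centering\normalsize
\begin{tabular}{|ll|}
\hline
$T_k(n)$: & number of plays of arm $k$ in the first $n$ slots\\
$\cY_e$: & set of reward values of $\nu_e$\\
$H$: & a number at least $1$ that bounds $\max h-\min h$ in \eqref{eq:pois} for every $\nu_e$\\
$W$: & total number of leader plays of suboptimal arms, over all time\\
$X_r$: & sum of $\Delta_k$ over the exploration plays of the first $r$ rounds\\
$J$: & sum of $2r$ over the barrier designs executed since a specified round\\
$G$: & $\Delta_{\max}+2M$\\
\hline
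\end{tabular}
\caption{Notation}\label{tab}
\end{table}

For an irreducible chain, let $\mathrm{hit}(x,z)$ be the expected time to reach
$z$ from $x$, with $\mathrm{hit}(z,z)=0$. Kac's formula gives
$(I-P)\mathrm{hit}(\cdot,z)=1-\mathbf 1_{\{z\}}/\pi_z$. Hence
\begin{equation}\label{eq:pois}
h(x)=\sum_z\pi_zf(z)\,\mathrm{hit}(x,z)\quad\text{solves}\quad h-Ph=\mu-f .
\end{equation}
Kemeny's identity states that $\sum_z\pi_z\mathrm{hit}(x,z)=\sum_\kappa1/(1-\kappa)$,
the sum running over the eigenvalues $\kappa\ne1$ with
multiplicity~\cite{Hunter}. So a chain in $\cH_s$ with rewards in $[0,\theta]$ and
gap at least $\epsilon$ has $0\le h\le s\theta/\epsilon$.

\begin{lemma}\label{lem:basic}
Every policy satisfies $|R(n)-\sum_k\Delta_k\E T_k(n)|\le dH$. Moreover, for any
irreducible chain with $\max h-\min h\le H$, any initial distribution and
$x\ge0$,
\begin{equation}\label{eq:az}
\PP\Bigl(\Bigl|\sum_{t=1}^m(Y_t-\mu)\Bigr|\ge x\Bigr)\le15\,\ee^{-x^2/(mH^2)} .
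\end{equation}
\end{lemma}
\begin{IEEEproof}
Along a path $z_1,z_2,\ldots$, equation \eqref{eq:pois} gives
\[
\sum_{t\le m}(\mu-Y_t)=h(z_1)-h(z_{m+1})+\sum_{t\le m}\bigl(h(z_{t+1})-Ph(z_t)\bigr).
\]
The last sum is a martingale whose increments have conditional range at most $H$.
Stopping it at the number of plays of each pair gives the first claim. The
Azuma--Hoeffding inequality bounds the probability by
$2\exp(-2(x-H)_+^2/(mH^2))$, and $2(x-H)_+^2\ge x^2-2H^2$.
\end{IEEEproof}

In particular, CMMR satisfies
\begin{equation}\label{eq:dec}
R(n)\le dH+\Delta_{\max}\E W+\E X_{\rho(n)} .
\end{equation}
Let $\Gamma\ge0$ be the least number such that, for all $e$ and all $1\le m\le t$,
\begin{equation}\label{eq:Gam}
\Bigl|\sum_{i=t-m+1}^t(Y_{e,i}-\mu_e)\Bigr|\le H\sqrt{m(\Gamma+3\ln t)} .
\end{equation}
A union bound in \eqref{eq:az} gives $\PP(\Gamma>x)\le25d\,\ee^{-x}$. Put
\[
a=48H^2+6M^2/\Delta,\qquad \tau=a^4(1+\Gamma/12)^4 .
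\]
Since $\Gamma+3\ln t\le(\Gamma+12)t^{1/4}$, we have
\begin{equation}\label{eq:tau}
n_e\ge\tau\quad\Longrightarrow\quad|\hat\mu_e-\mu_e|\le\delta_e/2
\quad\text{and}\quad\delta_e\le\Delta/(6M^2).
\end{equation}

\begin{lemma}\label{lem:valid}
There are independent random variables $S_e\ge0$ with $\E S_e\le1/M$ such that
$Z_e(\nu_e)\le\ln(1+S_e)$ at all times. Almost surely, $Z_e(\nu_e)=0$ whenever
$n_e$ is large enough.
\end{lemma}
\begin{IEEEproof}
We first show that $\sum_{y\in\cY_e^m}\hat p(y)\le s^{s+1}m^{s^2}$. For such words
we may assume that the chain has $s$ states and rewards in $\cY_e$, which leaves
at most $s^s$ reward functions. For each of them, the sum is at most the sum, over
all state paths, of the largest probability that any matrix gives to the path
from its first state. Paths with the same first state and the same transition
counts share a maximizing matrix, so together they contribute at most $1$. There
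are at most $s\,m^{s^2}$ such groups.

Let $S_e$ be the sum of $\ee^{-\pen(t)}\hat p(y)/\bar p_{\nu_e}(y)$ over all
windows $y=Y_{e,t-m+1}\cdots Y_{e,t}$ with $1\le m\le t$. A window equals a given
word $y$ with probability at most $\bar p_{\nu_e}(y)$. Hence
$\E S_e\le\sum_t1/(2Mt^2)\le1/M$. The buffer is always one of these windows, with
$t=n_e$, which gives the bound on $Z_e(\nu_e)$. The last claim holds because the
terms of a convergent series tend to zero.
\end{IEEEproof}

\begin{lemma}\label{lem:W}
No leader play in a round $r\ge\tau$ is suboptimal, and $\E W<\infty$. If
$L_1\ge4H^2$, then $\E W$ is at most a polynomial in $N,H,L_1,1/\Delta$.
\end{lemma}
\begin{IEEEproof}
At most $d\tau$ leader plays contain a pair with $n_e<\tau$. Consider any other
suboptimal leader $\hat k$, and fix an optimal arm $k^*$. By \eqref{eq:tau},
$B\le\Delta/(6M)$ and
\[
\sum_{e\in k^*}u_e\le\sum_{e\in\hat k}u_e\le\mu^*-\Delta+1.5B<\mu^* .
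\]
So some $e\in k^*$ has $u_e<\mu_e$, and therefore $r\le n_e<\tau$. This proves the
first claim. It also shows that \textsc{Settle} makes at most
$d(3M)^4L_1^2\tau^6$ such plays.

It remains to count such plays in line~\ref{line:play}. Suppose first that
$U_e\ge\mu_e$ for all $e$. Then $k^*$ with its true chains is a challenger,
because
\[
\sum_{e\in k^*\setminus\hat k}\mu_e\ge\Delta+\sum_{e\in\hat k\setminus k^*}\mu_e
\ge\Delta-5.5MB+\sum_{e\in\hat k\setminus k^*}(\hat\mu_e+5B)
\]
and $5.5MB<\Delta$. The test has passed, so $\sum_{e\in k^*}\ln(1+S_e)\ge\ell_r$.
By Markov's inequality, this event has probability at most
$(1+1/M)^M\ee^{-\ell_r}\le\ee^{1-\ell_r}$.

Suppose instead that $U_e<\mu_e$ for some $e$. Then $n_e<\tau$, and \eqref{eq:Gam}
gives $\Lambda_r<H^2(\Gamma+3\ln\tau)\le H^2(2\Gamma+12\ln a)$. This event has
probability at most $25da^6\ee^{-\Lambda_r/(2H^2)}$. Altogether,
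\[
\E W\le d\,\E\tau+d(3M)^4L_1^2\,\E\tau^6+
\sum_{r\ge1}2\ee^{r^2}\Bigl(\ee^{1-\ell_r}+25da^6\ee^{-L_rr^2/(2H^2)}\Bigr).
\]
The series converges because $L_r\to\infty$, and it is $O(da^6)$ if
$L_1\ge4H^2$. The moments of $\tau$ are polynomial in $a$ and $d$.
\end{IEEEproof}

The next lemma handles ties. It shows that every challenger strictly improves on
$\mu^*$ using only pairs outside $F$.

\begin{lemma}\label{lem:late}
The following hold at every check time of a round $r\ge\tau$.
\begin{enumerate}
\item[(a)] $\Delta_k\le g_k\le\Delta_k+2Mr^{-1/4}\le G$ for every arm $k$.
\item[(b)] Every challenger satisfies
$\sum_{e\in k\setminus F}\bigl(\min(\mu(\lambda_e),U_e)-\mu_e\bigr)>\Delta_k\ge\Delta$.
\item[(c)] If all $m_e\ge4M^2\Lambda_r/\Delta^2$, there is no challenger.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
All $n_e\ge r\ge\tau$, so \eqref{eq:tau} applies to every pair. This gives (a). As
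in Lemma~\ref{lem:W}, the leader is optimal. For any optimal arm $k'$,
\[
\mu^*+\tfrac12\sum_{e\in k'}\delta_e\le\sum_{e\in k'}u_e\le\sum_{e\in\hat k}u_e
\le\mu^*+\tfrac32B .
\]
Hence each $e\in F$ has $\delta_e\le3B\le\Lambda_r^{-1/2}$. It follows that
$\sqrt{\Lambda_r/n_e}=\delta_e^2\sqrt{\Lambda_r}\le\delta_e$, and so
$U_e=u_e\le\mu_e+4.5B$. Also $\hat\mu_e+5B\ge\mu_e+4.5B$ for $e\in\hat k$. Since
$|k\setminus\hat k|=|\hat k\setminus k|$, inequality \eqref{eq:chal} implies
\[
\sum_{e\in k\setminus\hat k}\bigl(\min(\mu(\lambda_e),U_e)-\mu_e-4.5B\bigr)>\Delta_k .
\]
The terms with $e\in F$ are nonpositive, which proves the strict inequality in
(b). In particular $k\not\subseteq F$, so $\Delta_k\ge\Delta$. Under the
hypothesis of (c), every pair has $U_e-\mu_e\le\Delta/(12M)+\Delta/(2M)$, which is
incompatible with (b).
\end{IEEEproof}

Two consequences will be used repeatedly. First, executing $\alpha$ in a round
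$r\ge\tau$ adds at least $2rw_e$ to each $m_e$, and adds at most
\begin{equation}\label{eq:cost}
2r\price(\alpha)+2d\Delta_{\max}
\end{equation}
to $X_r$. Second, let $J$ be counted from any round $\ge\tau$. Then
\eqref{eq:bar} and the convexity of $1/x$ give
\begin{equation}\label{eq:J}
m_e\ge J/G,\qquad \sum_{e\in k}1/m_e\le\bar g_k/J ,
\end{equation}
where $\bar g_k$ is the largest value of $g_k$ used for these barrier designs.

\subsection{A bound that holds uniformly over time}

In this subsection we assume that $0<\epsilon\le1$, and that every chain in every
class has rewards in $[0,\theta]$ and eigenvalue gap at least $\epsilon$. Put
\[
\sigma^2=\begin{cases}\theta^2/(2\epsilon)&\text{if all these chains are reversible},\\
2s\theta^2/\epsilon&\text{otherwise.}\end{cases}
\]
The next lemma is a deterministic inequality. It shows that the likelihood ratio
carries the information in the sample mean, with no dependence on the smallest
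stationary probability.

\begin{lemma}\label{lem:tilt}
Let $\lambda\in\cC_e$, and let $y\in[0,\theta]^m$ have average $\bar y$. Then
\[
\hat p(y)\ge\bar p_\lambda(y)\exp\Bigl(\frac{m(\mu(\lambda)-\bar y)_+^2}{2\sigma^2}
-s\bigl(6+\ln(sm)\bigr)\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Write $\lambda=(P,f)$, $\mu=\mu(\lambda)$ and $\tilde f=\mu-f$. For $\beta\ge0$ let
$A_0(z,z')=\ee^{\beta\tilde f(z)}P(z,z')$. We claim that the spectral radius of
$A_0$ is at most $\ee^{\beta^2\sigma^2/2}$.

For a stationary reversible chain whose second largest eigenvalue is at most
$1-\epsilon$, Le\'on and Perron~\cite[Theorem~1]{LP} prove that
\[
\PP\Bigl(\sum_{t\le m}(\mu-Y_t)\ge x\Bigr)\le
\exp\Bigl(-\frac{2\epsilon x^2}{(2-\epsilon)m\theta^2}\Bigr)\le\ee^{-x^2/(2m\sigma^2)} .
\]
Integrating gives
$\pi A_0^m\mathbf 1\le1+\beta\sigma\sqrt{2\pi m}\,\ee^{m\beta^2\sigma^2/2}$, and
the claim follows by taking $m$th roots. For a general chain, take $h$ from
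\eqref{eq:pois} and put $v_0=1+\beta h\ge1$. Then, state by state,
\[
A_0v_0=\ee^{\beta\tilde f}(v_0-\beta\tilde f)\le
v_0\,\ee^{\beta\tilde f(1-1/v_0)}=v_0\,\ee^{\beta^2\tilde fh/v_0}
\le v_0\,\ee^{\beta^2s\theta^2/\epsilon},
\]
which again proves the claim.

We may assume that $\bar y<\mu$. Take $\beta=(\mu-\bar y)/\sigma^2$, so that
$\beta\theta\le2$, and put $A=\frac m{m+1}\ee^{-\beta^2\sigma^2/2}A_0$. Its spectral
radius is at most $m/(m+1)$. Thus $v=(I-A)^{-1}\mathbf 1$ satisfies $v\ge1$ and
$Av\le v$. The entries of $I-A$ are at most $\ee^2$ in absolute value, and
$|\det(I-A)|\ge(m+1)^{-s}$. By Cramer's rule, $v\le(\ee^2s(m+1))^s$.

The matrix with entries $A(z,z')v(z')/v(z)$ is substochastic, so some stochastic
matrix $P'$ dominates it. Along any path that spells $y$, the probability under
$P'$ is at least the probability under $P$ multiplied by
\[
\frac1{\max v}\Bigl(\frac m{m+1}\Bigr)^{m-1}
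\exp\sum_{t<m}\Bigl(\beta(\mu-y_t)-\frac{\beta^2\sigma^2}2\Bigr)
\ge\frac{\ee^{-3}}{\max v}\exp\frac{m(\mu-\bar y)^2}{2\sigma^2}.
\]
Since $(P',f)\in\cH_s$, summing over paths proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{th:finite}
Under the assumptions of this subsection, let $H=\max(1,s\theta/\epsilon)$ and
$L_r=4H^2r$. For every instance and every $n\ge1$, CMMR satisfies
\[
R(n)\le\frac{10\,\sigma^2MN}{\Delta_{\min}}\,\ln n+Q(N,s,H,1/\Delta_{\min}),
\]
where $Q$ is a fixed polynomial. For reversible chains the first term is
$5MN\theta^2\ln n/(\epsilon\Delta_{\min})$.
\end{theorem}
\begin{IEEEproof}
Here ``polynomial'' means bounded by a polynomial in $N,s,H,1/\Delta$. The
quantities $\sigma^2$, $\Delta_{\max}$ and $\E W$ are polynomial.

For $e\in\cE$ and $\lambda\in\cC_e$, Lemma~\ref{lem:tilt} and \eqref{eq:Gam} give
\[
\mu(\lambda)-\mu_e\le\sqrt{2\sigma^2Z_e(\lambda)/m_e}+\xi\sqrt{(1+\ln n_e)/m_e},
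\]
where $\xi^2$ is $1+\Gamma$ times a polynomial. If $Z_e(\lambda)$ is clipped at
$rm_e$, this holds trivially, because $2\sigma^2\ge\theta^2$. For $e\notin F$ we
have $n_e\le m_e+W$, and so $1+\ln n_e\le2\sqrt{m_e}\,(1+\ln(1+W))$. Define
\[
r_0=\tau+10\Delta_{\max}+(10M/\Delta)^4+
\bigl(200M^2\xi^2(1+\ln(1+W))/\Delta^2\bigr)^2 .
\]
Every fixed moment of $r_0$ is polynomial, since $\E\Gamma^i\le25d\,i!$ and
$\E\ln^i(1+W)\le i!\,\E(1+W)$. The argument that follows is pathwise.

Consider a check time in a round $r\ge r_0$. Then $g_k\le1.2\Delta_k$ for all
suboptimal $k$, and
\[
\mu(\lambda)-\mu_e\le\sqrt{2\sigma^2Z_e(\lambda)/m_e}+\Delta/(10M)
\qquad(e\notin F,\ \lambda\in\cC_e).
\]
By Lemma~\ref{lem:late}(b) and the Cauchy--Schwarz inequality, every challenger
and every $w>0$ satisfy
\[
(0.9\Delta_k)^2\le2\sigma^2\Bigl(\sum_{e\in k\setminus F}\frac{w_eZ_e(\lambda_e)}{m_e}\Bigr)
\Bigl(\sum_{e\in k}\frac1{w_e}\Bigr).
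\]
Hence, for any $x>0$,
\begin{equation}\label{eq:key}
\sum_{e\in k}\frac1{w_e}\le\frac{1.2\Delta_k}{x}\quad\Longrightarrow\quad
\sum_{e\in k\setminus F}\frac{w_eZ_e(\lambda_e)}{m_e}\ge\frac{x\Delta}{3\sigma^2}.
\end{equation}

Apply \eqref{eq:key} to $3\sigma^2/\Delta$ times the design of price $d$ in
Lemma~\ref{lem:bar}. This shows that $\OPT_r\le3\sigma^2d/\Delta$. Next count $J$
from round $r_0$, and apply \eqref{eq:key} with $w_e=m_e$, using \eqref{eq:J}. This
shows that the test passes once $J\ge3\sigma^2\ell_r/\Delta$. So
$J\le3\sigma^2\ell_\rho/\Delta+2\rho$ at the end of round $\rho$.

By \eqref{eq:cost} and $r\ge10\Delta_{\max}$, these barrier designs cost at most
$2.1dJ$ in total. Proposition~\ref{prop:comp} bounds the cost of the rounds before
$r_0$. Adding the plans and sweeps gives
\[
X_\rho\le11d\Delta_{\max}L_1^2r_0^8+\frac{9.3\,\sigma^2d}{\Delta}\,\ell_\rho+
(3d\Delta_{\max}+4.2d+2)\rho .
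\]
Substituting in \eqref{eq:dec}, we get
$R(n)\le9.3(\sigma^2d/\Delta)\ln n+Q_1\sqrt{\ln n}+Q_2$ with $Q_1,Q_2$ polynomial.
Finally,
\[
Q_1\sqrt{\ln n}\le0.7\,\frac{\sigma^2d}{\Delta}\ln n+\frac{Q_1^2\Delta}{\sigma^2},
\]
and $\Delta/\sigma^2\le2M^2/\Delta$ because $\Delta\le M\theta$.
\end{IEEEproof}

\subsection{The exact constant}

We return to arbitrary classes. The likelihood of words over $\cY_e$ does not
change if all rewards outside $\cY_e$ are replaced by one extra symbol. After this
replacement, $\cH_s$ is a finite union of compact sets of stochastic matrices. On
each of them $\phi_e$ is lower semicontinuous, being a supremum of continuous
functions. Comparing probabilities path by path gives
\begin{equation}\label{eq:dom}
P'\ge\ee^{-\eta}P\ \text{entrywise}\quad\Longrightarrow\quad
\phi_e(P',f)\le\phi_e(P,f)+\eta .
\end{equation}
Kingman's subadditive ergodic theorem~\cite{Kingman} shows that, for each fixed
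$\lambda$ and $t$, almost surely
\begin{equation}\label{eq:king}
-\frac1m\ln\bar p_\lambda(Y_{e,t+1}\cdots Y_{e,t+m})\longrightarrow\phi_e(\lambda).
\end{equation}
This holds for every initial distribution, because each is absolutely continuous
with respect to the stationary one. We also need a one-sided version that is
uniform in $\lambda$.

\begin{lemma}\label{lem:ulln}
For each $e$ and $\zeta>0$ there are $c,c'>0$ such that any fixed window $y$ of $m$
consecutive rewards of $e$ satisfies, with probability at least $1-c'\ee^{-cm}$,
\[
\frac1m\ln\frac{\hat p(y)}{\bar p_\lambda(y)}\ge\min\bigl(D_e(\lambda),1/\zeta\bigr)-\zeta
\qquad\text{for all }\lambda\in\cH_s .
\]
\end{lemma}
\begin{IEEEproof}
Put $\phi_0=\phi_e(\nu_e)$. For fixed $b$, the consecutive blocks of $b$ states
form an irreducible chain, since $\nu_e$ is aperiodic. By \eqref{eq:az}, the
average of a fixed function over these blocks is close to its stationary mean,
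except with exponentially small probability. We discard finitely many such
exceptional events, and we may assume that $m$ is large.

Choose $b$ so that the entropy of a stationary reward block is at most
$b(\phi_0+\zeta/8)$. Let $q(y)$ be the product of the stationary probabilities of
the blocks of $y$, including the last incomplete block. Then
$\ln q(y)\ge-m(\phi_0+\zeta/4)$. Since $q$ is a probability distribution, Markov's
inequality gives $q(y)\le\ee^{m\zeta/4}\bar p_{\nu_e}(y)$, except with probability
$\ee^{-m\zeta/4}$. Hence
\[
\ln\hat p(y)\ge\ln\bar p_{\nu_e}(y)\ge-m(\phi_0+\zeta/2).
\]

Now put $\psi(\lambda)=\min(\phi_e(\lambda),\phi_0+1/\zeta)$ and fix $\lambda_0$. By
\eqref{eq:D} and monotone convergence, there are $b$ and $\gamma>0$ with
\[
-\frac1b\,\E\ln\bigl(\bar p_{\lambda_0}(Y_1\cdots Y_b)+\gamma\bigr)>\psi(\lambda_0)-\zeta/8 .
\]
On a small neighborhood of $\lambda_0$ we have
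$\bar p_\lambda\le\bar p_{\lambda_0}+\gamma$ on $\cY_e^b$, and also
$\psi(\lambda)\le\psi(\lambda_0)+\zeta/4$ by \eqref{eq:dom}. Splitting $y$ into
blocks and using submultiplicativity, we obtain
\[
\ln\bar p_\lambda(y)\le-m(\psi(\lambda_0)-\zeta/4)\le-m(\psi(\lambda)-\zeta/2)
\]
throughout this neighborhood. Finitely many neighborhoods cover $\cH_s$.
Subtracting the two bounds proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{th:exact}
Let the $\cC_e\subseteq\cH_s$ be arbitrary classes of irreducible aperiodic chains,
and let $\nu$ be any instance.
\begin{enumerate}
\item[(a)] Every uniformly good policy satisfies $\liminf_nR(n)/\ln n\ge C(\nu)$.
\item[(b)] CMMR satisfies $R(n)=O(L_{\rho(n)}\ln n)$ and
$\lim_nR(n)/\ln n=C(\nu)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{(a)} We use the change of measure of \cite{LR}. Fix an alternative and
$\eta>0$. Let $\nu'$ be the instance obtained by installing the chains
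$\lambda_e$, $e\in k\setminus F$, with uniform initial distributions. Every arm
that is optimal under $\nu$ is suboptimal under $\nu'$. Let $T$ count the plays, in
the first $n$ slots, of the arms that are suboptimal under $\nu$. Uniform goodness
and Lemma~\ref{lem:basic} give $\PP(T>n/2)\to0$ and
$\PP'(T\le n/2)=o(n^{\eta-1})$.

Let $V_n$ be the log-likelihood ratio of the history under $\nu$ against $\nu'$.
Then
\[
\PP\bigl(T\le n/2,\ V_n\le(1-\eta)\ln n\bigr)\le n^{1-\eta}\,\PP'(T\le n/2)\to0 .
\]
So $V_n>(1-\eta)\ln n$ with probability tending to one. By \eqref{eq:king}, there
is an almost surely finite $\Xi$ such that
$V_n\le\Xi+\sum_{e\in k\setminus F}(D_e(\lambda_e)+\eta)n_e$ for all $n$. Therefore
\[
\liminf_n\sum_{e\in k\setminus F}\bigl(D_e(\lambda_e)+\eta\bigr)\frac{\E n_e}{\ln n}\ge1-\eta .
\]
If $\liminf R(n)/\ln n$ is finite, pass to a subsequence that attains it and on
which $\E T_k(n)/\ln n\to\alpha_k$ for all suboptimal $k$. Pairs outside $F$ lie
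only in suboptimal arms. Letting $\eta\to0$, we see that $\alpha$ is feasible in
\eqref{eq:C}. Lemma~\ref{lem:basic} now gives (a).

\emph{(b)} Count $J$ from round $\tau$. By \eqref{eq:J} and
Lemma~\ref{lem:late}(c), $J\le4GM^2\Lambda_\rho/\Delta^2+2\rho$ at the end of round
$\rho$. Each plan has price at most $L_\rho$. So \eqref{eq:cost} and
Proposition~\ref{prop:comp} give $\E X_\rho=O(L_\rho\ell_\rho)$, which proves the
first claim. In particular, CMMR is uniformly good. By (a) and \eqref{eq:dec}, it
remains to show that $\limsup\E X_\rho/\ell_\rho\le C(\nu)$ when $C(\nu)<\infty$.

\emph{Step 1: feasible loads defeat all challengers.} We claim that for every
$K\ge1$ and $\eta\in(0,1]$ there is a random $r_1\ge\tau$, with all moments finite,
such that at check times in rounds $r\ge r_1$,
\begin{equation}\label{eq:step1}
\sum_{e\in k\setminus F}(w_e+\eta)\frac{Z_e(\lambda_e)}{m_e}\ge1
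\quad\text{for all challengers and all }w\in\cW\text{ with }w\le K .
\end{equation}
Choose $\zeta>0$ with $\eta(1/\zeta-2\zeta)\ge1$ and $2\zeta M(K+1)\le\eta/K$.
Consider the largest $m$ for which Lemma~\ref{lem:ulln} fails on some window of
length $m$ preceded by at most $\ee^{\sqrt m}$ rewards. By a union bound, it has an
exponential tail. The buffer of a pair $e\notin F$ is preceded by
$n_e-m_e\le W$ rewards, and $\ln(1+W)$ has all moments finite. Moreover
$\pen(m+\ee^{\sqrt m})=o(m)$ and $m_e\ge r$. Hence there is an $r_1\ge\max(\tau,1/\zeta)$,
with all moments finite, after which
\[
Z_e(\lambda)/m_e\ge\min\bigl(D_e(\lambda),1/\zeta\bigr)-2\zeta
\qquad(e\notin F,\ \lambda\in\cH_s).
\]
If a challenger has $D_e(\lambda_e)\ge1/\zeta$ for some $e\in k\setminus F$, that
term alone gives \eqref{eq:step1}. Otherwise its chains on $k\setminus F$ form an
alternative, by Lemma~\ref{lem:late}(b). Since $w_e+\eta\ge(1+\eta/K)w_e$, the sum
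is then at least $1+\eta/K-2\zeta M(K+1)\ge1$.

\emph{Step 2: the plans are cheap.} Let $\alpha$ be feasible in \eqref{eq:C}, with
load at most $K$, and add weight $\eta$ to each arm of a sweep. By
\eqref{eq:step1}, the resulting design satisfies \eqref{eq:plan} for $r\ge r_1$. By
Lemma~\ref{lem:late}(a), and since $\alpha$ and $\eta$ are arbitrary,
\begin{equation}\label{eq:opt}
\limsup_r\OPT_r\le C(\nu)\quad\text{almost surely.}
\end{equation}
Now fix one such $\alpha$, take $\eta=1$, and count $J$ from the corresponding
round $r_1$. From that round on, $\OPT_r$ is bounded by a constant. By
\eqref{eq:J} and \eqref{eq:step1}, the test passes once $J\ge G(K+1)\ell_r$.
Therefore
\begin{equation}\label{eq:crude}
X_\rho\le11d\Delta_{\max}L_1^2r_1^8+c\,\ell_\rho
\end{equation}
for a deterministic constant $c$. So $X_\rho/\ell_\rho$ is dominated by an
integrable random variable. By Fatou's lemma, it suffices to prove that
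$\limsup X_\rho/\ell_\rho\le C(\nu)$ almost surely.

\emph{Step 3: the plans approach $\cW$.} Let $w^{(r)}$ be the load on
$\cE\setminus F$ of the plan of round $r$. Every arm that contains a pair outside
$F$ has $g_k\ge\Delta$. So \eqref{eq:opt} gives $w^{(r)}\le K_1:=1+C(\nu)/\Delta$
for large $r$. Since $L_r\to\infty$, the plan eventually satisfies \eqref{eq:plan}
with right side $1-1/r$. For $e\notin F$, inequality \eqref{eq:crude} gives
$n_e\le W+X_r/\Delta=O(r^2)$, and therefore $U_e\to\infty$.

Fix an alternative, and extend it by $\lambda_e=\nu_e$ on
$(k\cap F)\setminus\hat k$. For large $r$, the left side of \eqref{eq:chal} exceeds
$\sum_{e\in\hat k\setminus k}\mu_e$ by a fixed positive amount. The right side
exceeds this sum by at most $5.5MB$, which tends to zero. So the extended
alternative is a challenger for all large $r$.

By Lemma~\ref{lem:valid}, eventually $Z_e(\nu_e)=0$ for all $e$. The pairs in $F$
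then contribute nothing to \eqref{eq:plan}, and for $e\notin F$,
\[
Z_e(\lambda_e)\le\bigl(1+\ln\bar p_{\nu_e}(y_e)-\ln\bar p_{\lambda_e}(y_e)\bigr)_+ .
\]
For such $e$ the offset $n_e-m_e$ is eventually constant, because $W<\infty$. So
\eqref{eq:king} gives $\limsup Z_e(\lambda_e)/m_e\le D_e(\lambda_e)$. Thus, almost
surely, every limit point of $w^{(r)}$ satisfies the constraint of this
alternative.

Apply this to a countable family of alternatives whose vectors
$(D_e(\lambda_e))_e$ are dense among those of all alternatives, for each arm. It
follows that almost surely every limit point lies in the compact convex set
$\cW_1=\cW\cap[0,K_1]^{\cE\setminus F}$. By convexity, the distance from
\[
\bar w^{(r)}=\frac1{\ell_r}\sum_{t\le r}2t\,w^{(t)}
\]
to $\cW_1$ tends to zero.

\emph{Step 4: the barrier designs are negligible.} Fix $\eta\in(0,1]$. For large
$r$ there is a $w\in\cW_1$ with $\bar w^{(r)}\ge w-\eta$. Once the plan of round
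$r$ has been executed, every $e\notin F$ has $m_e\ge\ell_r(w_e-\eta)+J/G$. If
$J\ge2\eta G\ell_r$, then $m_e\ge\ell_r(w_e+\eta)$, and the test passes by
\eqref{eq:step1} with $K=K_1$. Hence $\limsup J/\ell_\rho\le2\eta G$ for every
$\eta$. By \eqref{eq:cost}, the barrier designs cost $o(\ell_\rho)$. By
\eqref{eq:cost} and \eqref{eq:opt}, the plans and sweeps cost at most
$(C(\nu)+o(1))\ell_\rho$. This proves (b).
\end{IEEEproof}

\subsection{Unknown eigenvalue gaps and unknown rewards}

Now let $\cC_e$ contain all irreducible aperiodic chains with at most $s_e\le s$
states and arbitrary real rewards. Call $\nu_e$ \emph{full} if no chain with fewer
than $s_e$ states, started from a stationary distribution, generates the
stationary reward process of $\nu_e$.

\begin{theorem}\label{th:states}
For these classes the following hold.
\begin{enumerate}
\item[(a)] $C(\nu)<\infty$ if and only if $\nu_e$ is full for every $e\notin F$.
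\item[(b)] For any nonconstant reward function on $s_e$ states, Lebesgue-almost
every transition matrix gives a full chain.
\item[(c)] If each $\nu_e$ with $e\notin F$ has $s_e$ distinct rewards, then
$C(\nu)\le MNH^2/(2\pi_{\min}\Delta_{\min})$, where $\pi_{\min}$ is the least
stationary probability of these chains.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{(a)} Suppose that $e\notin F$ and that a chain $\lambda_0=(P_0,f_0)$ with
$s'<s_e$ states generates the process of $\nu_e$. Then $D_e(\lambda_0)=0$. Add an
absorbing state, and mix the enlarged matrix, with weight $1-\eta$, with the
matrix whose rows are uniform. The result $\lambda$ lies in $\cC_e$, and
$D_e(\lambda)\le-\ln(1-\eta)$ by \eqref{eq:dom}. The new state has stationary
probability $1/(s'+1)$, so a large reward there makes $\mu(\lambda)$ as large as we
wish. With the other chains unchanged, this is an alternative for every $\eta$.
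Hence $\cW$ is empty.

Conversely, let $\nu_e$ be full. We show that $D_e(\lambda)$ is bounded away from
zero on the chains of $\cC_e$ with $\mu(\lambda)\ge\mu_e+\Delta/M$. Every
alternative contains such a chain for some $e$, so a large multiple of a sweep is
then feasible.

Suppose not, and take such chains $\lambda_i$ with $D_e(\lambda_i)\to0$. Replace
the rewards outside $\cY_e$ by one symbol. Along a subsequence, the number of
states and the reward function are constant and the matrices converge. By lower
semicontinuity, the limit $\lambda=(P,f)$ has $D_e(\lambda)=0$.

Let $p^m$ be the stationary law of $m$ rewards of $\nu_e$, and let $p_q^m$ be their
law under $\lambda$ started from $q$. For uniform $q$, \eqref{eq:D} shows that
$\KL(p^m\|p_q^m)\le\ln s$ for all $m$. This sequence is nondecreasing, so its
increments from $m$ to $m+b$ tend to zero. By the chain rule and joint convexity,
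such an increment is at least $\KL(p^b\|p^b_{q_m})$. Here $q_m$ is the conditional
law under $\lambda$ of the next state given $m$ rewards, averaged over $p^m$. So
every limit point $q'$ of $q_m$ satisfies $p^b_{q'}=p^b$ for all $b$.

By stationarity, the same holds for each $q'P^t$, and hence for their Ces\`aro
limit, which is stationary for $P$. Thus the process of $\nu_e$ is a mixture of the
stationary processes of closed classes of $P$. It is ergodic, so it equals one of
them. Since $\nu_e$ is full, that class has $s_e$ states. Therefore $P$ is
irreducible and all its rewards lie in $\cY_e$. It follows that
$\mu(\lambda_i)\to\mu(\lambda)=\mu_e$, a contradiction.

\emph{(b)} We use the rank criterion of Gilbert~\cite{Gilbert}. List the $s_e$
rewards in nondecreasing order. The rotations $y^1,\ldots,y^{s_e}$ of this word are
distinct. Form the matrix of stationary probabilities of the concatenations
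$y^iy^j$. For any stationary chain with $s'$ states it has rank at most $s'$, as
one sees by conditioning on the state between the two words. Its determinant is a
rational function of $P$, continuous on the irreducible matrices. For the cyclic
permutation of the sorted states, the matrix is $I/s_e$. So the determinant is
nonzero for almost every $P$, and such a $P$ gives a full chain.

\emph{(c)} If $D_e(\lambda)<\infty$, then $\lambda$ has the same $s_e$ rewards as
$\nu_e$, and we can identify their states. Write $P,\pi$ for $\nu_e$ and $P',\pi'$
for $\lambda$. Then $D_e(\lambda)=\sum_z\pi_z\KL(P(z,\cdot)\|P'(z,\cdot))$. By
\eqref{eq:pois} and Pinsker's inequality,
\[
|\mu(\lambda)-\mu_e|=|\pi'(P'-P)h|\le H\sqrt{D_e(\lambda)/(2\pi_{\min})}.
\]
Apply Lemma~\ref{lem:bar} with $g_k=\Delta_k+\eta\Delta$. This gives a design with
$\sum_k\alpha_k\Delta_k\le d$ and $\sum_{e\in k}1/w_e\le(1+\eta)\Delta_k$ for
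suboptimal $k$. By the Cauchy--Schwarz inequality, every alternative has
\[
\sum_{e\in k\setminus F}w_eD_e(\lambda_e)\ge\frac{2\pi_{\min}\Delta}{(1+\eta)H^2}.
\]
Rescale the design and let $\eta\to0$.
\end{IEEEproof}

In the cases where $C(\nu)$ is finite, CMMR thus has logarithmic regret with no
knowledge of $\theta$ or $\epsilon$, whereas \cite{GKL} gives $O(L(n)\ln n)$.
On the other hand, suppose that a policy is uniformly good on all finite chains.
Taking $s_e$ larger than the true number of states shows that $R(n)/\ln n\to\infty$
on every instance with $F\ne\cE$. So when nothing is known, the factor $L(n)$ in
\cite{GKL} cannot be removed. For $M=1$ this agrees with \cite{Hira}.

\section{Examples}\label{sec:ex}

\emph{Example 1: Theorem~\ref{th:finite} is tight.} Let $N\ge2$ and $s\ge2$, and
let each class contain all reversible chains allowed by Theorem~\ref{th:finite}.
Consider two-state chains with rewards $0$ and $\theta$. With probability
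$1-\epsilon$ such a chain stays put. Otherwise it draws a fresh state, which has
reward $\theta$ with probability $p$. Its mean is $p\theta$ and its gap is
$\epsilon$.

Fix $0<\gamma\le1/8$. Give $p=1/2$ to the pairs $(i,i)$, and $p=1/2-\gamma$ to the
other $M(N-1)$ pairs. Then $\Delta_{\min}\ge\gamma\theta$, and every design has
$\sum_k\alpha_k\Delta_k=\gamma\theta\sum_{e\notin F}w_e$.

Each $e\notin F$ lies in an arm with $\Delta_k\le2\gamma\theta$. Changing its
parameter alone to $1/2+2\gamma$ therefore gives an alternative. This changes each
switching probability by $3\epsilon\gamma$, to a value $\epsilon x$ with
$x\in[1/4,3/4]$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
D_e\le\max_{x\in[1/4,3/4]}\frac{9\epsilon^2\gamma^2}{\epsilon x(1-\epsilon x)}
\le48\epsilon\gamma^2 .
\]
So every feasible load has $w_e\ge1/(48\epsilon\gamma^2)$. By
Theorem~\ref{th:exact}(a), every uniformly good policy satisfies
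\[
\liminf_n\frac{R(n)}{\ln n}\ge\frac{M(N-1)\theta^2}{48\,\epsilon\,\Delta_{\min}} .
\]
This matches Theorem~\ref{th:finite} in $M$, $N$, $\theta$, $\epsilon$ and
$\Delta_{\min}$ simultaneously.

\emph{Example 2: the first system of \cite{GKL}.} Here $M=2$, $N=4$, $s=2$,
$\theta=0.8$, $\Delta_{\min}=0.1706$ and $\Delta_{\max}=0.6252$. All eigenvalue
gaps are at least $1.1$. The coefficient of $\ln n$ in \eqref{eq:old} is about
$8.3\times10^5$. Two-state chains are reversible, and Theorem~\ref{th:finite} with
$\epsilon=1$ gives a coefficient of about $150$. Every pair has two distinct
rewards, so by Theorem~\ref{th:states} the knowledge that $s=2$ already suffices
for logarithmic regret. These figures compare leading coefficients of bounds; they
are not simulation results.

\section{Conclusion}\label{sec:concl}

For learning matchings from rested Markovian rewards, CMMR has regret of the
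optimal order uniformly over time and attains the optimal constant on every
instance. It needs only the observed rewards, and it never enumerates the
matchings.

The results have three limitations. The polynomial $Q$ in
Theorem~\ref{th:finite} has high degree, so we do not claim an improvement over
MLMR at short horizons. Theorem~\ref{th:exact} gives no rate of convergence to
$C(\nu)$. Finally, CMMR is heavier than MLMR: its storage grows polylogarithmically
with time, and the general method for its single-chain optimization is exponential
in $s^2$. Removing these limitations, and attaining $C(\nu)$ with a distributed
policy, are natural next steps.

\begin{thebibliography}{99}

\bibitem{GKL} Y.~Gai, B.~Krishnamachari, and M.~Liu, ``On the combinatorial
multi-armed bandit problem with Markovian rewards,'' arXiv:1012.3005, 2010.

\bibitem{AVW} V.~Anantharam, P.~Varaiya, and J.~Walrand, ``Asymptotically
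efficient allocation rules for the multiarmed bandit problem with multiple plays,
part II: Markovian rewards,'' \emph{IEEE Trans. Automat. Control}, vol.~32,
pp.~977--982, 1987.

\bibitem{LR} T.~L.~Lai and H.~Robbins, ``Asymptotically efficient adaptive
allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, pp.~4--22, 1985.

\bibitem{Moulos} V.~Moulos, ``Finite-time analysis of round-robin Kullback-Leibler
upper confidence bounds for optimal adaptive allocation with multiple plays and
Markovian rewards,'' arXiv:2001.11201, 2020.

\bibitem{TL} C.~Tekin and M.~Liu, ``Online algorithms for the multi-armed bandit
problem with Markovian rewards,'' \emph{Allerton Conference}, 2010.

\bibitem{Hira} T.~Hira, V.~Boone, U.~Ayesta, and I.~M.~Verloop, ``Learning in
Markovian bandits with non-observable states and constrained decision epochs,''
arXiv:2606.27448, 2026.

\bibitem{Kveton} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari, ``Tight regret
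bounds for stochastic combinatorial semi-bandits,'' \emph{AISTATS}, 2015.

\bibitem{Combes15} R.~Combes, M.~S.~Talebi, A.~Proutiere, and M.~Lelarge,
``Combinatorial bandits revisited,'' \emph{NIPS}, 2015.

\bibitem{DP} R.~Degenne and V.~Perchet, ``Combinatorial semi-bandit with known
covariance,'' \emph{NIPS}, 2016.

\bibitem{CCG1} T.~Cuvelier, R.~Combes, and E.~Gourdin, ``Statistically efficient,
polynomial time algorithms for combinatorial semi bandits,'' arXiv:2002.07258,
2020.

\bibitem{GL} T.~L.~Graves and T.~L.~Lai, ``Asymptotically efficient adaptive choice
of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.},
vol.~35, pp.~715--743, 1997.

\bibitem{CCG2} T.~Cuvelier, R.~Combes, and E.~Gourdin, ``Asymptotically optimal
strategies for combinatorial semi-bandits in polynomial time,'' arXiv:2102.07254,
2021.

\bibitem{ND} N.~Nguyen and T.~Dam, ``Finite structural queries for asymptotically
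optimal matroid semi-bandits,'' arXiv:2612.34328, 2026.

\bibitem{GKL2} Y.~Gai, B.~Krishnamachari, and M.~Liu, ``Online learning for
combinatorial network optimization with restless Markovian rewards,''
arXiv:1109.1606, 2011.

\bibitem{OSSB} R.~Combes, S.~Magureanu, and A.~Proutiere, ``Minimal exploration in
structured stochastic bandits,'' \emph{NIPS}, 2017.

\bibitem{Shtarkov} Y.~M.~Shtarkov, ``Universal sequential coding of single
messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.

\bibitem{Leroux} B.~G.~Leroux, ``Maximum-likelihood estimation for hidden Markov
models,'' \emph{Stochastic Process. Appl.}, vol.~40, pp.~127--143, 1992.

\bibitem{Agarwal} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and
R.~Schapire, ``Taming the monster: a fast and simple algorithm for contextual
bandits,'' \emph{ICML}, 2014.

\bibitem{QZ} H.~Qin and C.~Zhang, ``Optimal and efficient contextual combinatorial
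semi-bandits with general function approximation,'' arXiv:2607.13686, 2026.

\bibitem{Hassin} R.~Hassin, ``Approximation schemes for the restricted shortest
path problem,'' \emph{Math. Oper. Res.}, vol.~17, pp.~36--42, 1992.

\bibitem{Renegar} J.~Renegar, ``On the computational complexity and geometry of
the first-order theory of the reals, parts I--III,'' \emph{J. Symbolic Comput.},
vol.~13, pp.~255--352, 1992.

\bibitem{Hunter} J.~J.~Hunter, ``The role of Kemeny's constant in properties of
Markov chains,'' \emph{Comm. Statist. Theory Methods}, vol.~43, pp.~1309--1321,
2014.

\bibitem{LP} C.~A.~Le\'on and F.~Perron, ``Optimal Hoeffding bounds for discrete
reversible Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~14, pp.~958--970, 2004.

\bibitem{Kingman} J.~F.~C.~Kingman, ``Subadditive ergodic theory,'' \emph{Ann.
Probab.}, vol.~1, pp.~883--899, 1973.

\bibitem{Gilbert} E.~J.~Gilbert, ``On the identifiability problem for functions of
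finite Markov chains,'' \emph{Ann. Math. Statist.}, vol.~30, pp.~688--697, 1959.

\end{thebibliography}
\end{document}
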